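\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cc}[1]{\mathcal{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Smallest Enclosing Balls of Strongly Convex Objects:\\ A Sharp Curvature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the smallest enclosing ball of strongly convex objects can be approximated in high dimensions when the objects are accessed by linear optimization. Suppose that every object is an intersection of balls of radius at most a given $\rho$, and let $\kappa$ be the ratio of $\rho$ to the optimal radius. For $\kappa<1$, the enclosing ball game of Zheng and Tan reduces to their bilinear intersecting ball game on dual objects, and we approximate a Nash equilibrium at a linear rate. For every $\kappa$, we find an enclosing ball within a factor $(1+\eps)\sqrt{\max(1,2\kappa-1)}$ of the optimum with $\widetilde O((1+\kappa)/\eps)$ linear optimizations per object, in any dimension. For each fixed $\kappa>1$ the constant $\sqrt{2\kappa-1}$ is optimal. A smaller one is NP-hard for objects described by second-order cone constraints, and it requires exponentially many queries, with an exponent that we determine exactly.
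\end{abstract}

\section{Introduction}

Let $\Omega_1,\dots,\Omega_n$ be nonempty compact convex objects in $\bR^d$. Their {\em smallest enclosing ball} (SEB) is the ball of least radius $R^*$ that contains all of them. A {\em smallest intersecting ball} (SIB) only has to meet each of them. Zheng and Tan~\cite{ZT25,ZT24} wrote both problems as zero-sum games. The SIB game is bilinear, and they solve it approximately by repeated {\em best responses}, each of which optimizes one linear function over every object. The SEB game is not bilinear, and they left its solution open.

The fast SEB algorithms for points and balls~\cite{BC03,KMY03,Yil08,CHW12,CJJS24} rely on being able to evaluate the largest distance from a point to an object. For a general object this is a nonconvex problem. With polynomially many oracle calls, the best ratio for the circumradius of a convex body is of order $\sqrt{d/\log d}$~\cite{BGKKLS}. For a polytope given by inequalities, no constant ratio for the largest norm is possible unless $\mathrm P=\mathrm{NP}$~\cite{Bri02}. The question is therefore for which objects, and to what accuracy, best responses can solve the SEB problem.

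In this work we answer the question in terms of curvature. An object is {\em $\rho$-convex}, or strongly convex with radius $\rho>0$, if it is an intersection of closed balls of radius at most $\rho$~\cite{Via82,Pol96}. For a smooth body this says that all radii of curvature are at most $\rho$. Points are $\rho$-convex for every $\rho$. An ellipsoid with extreme semi-axes $a\ge b>0$ is $(a^2/b)$-convex. Intersections preserve $\rho$, and the radii add under Minkowski sums, so sums of ellipsoids are a typical example with cheap best responses. Throughout, all objects are $\rho$-convex, the algorithm is given $\rho$, and $R^*>0$. We put
\[
\kappa:=\rho/R^* .
\]
The algorithms of Section~\ref{sec:alg} do not need to know $\kappa$. Our results are as follows.

\begin{itemize}
\item For $\kappa<1$, the SEB problem is the SIB problem of certain dual objects, and the two games have corresponding equilibria (Theorem~\ref{thm:dual}). For fixed $\kappa<1$, an $\eps$-equilibrium of the SEB game takes $O(\log(1/\eps))$ best responses and as many SEB computations on $n$ points (Theorem~\ref{thm:nash}).
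\item For every $\kappa$, an enclosing ball of radius at most $(1+\eps)\sqrt{\max(1,2\kappa-1)}\,R^*$ takes $\widetilde O((1+\kappa)/\eps)$ best responses, with $O(nd)$ further work for each (Theorem~\ref{thm:ball}).
\item For fixed $\kappa>1$, every ratio below $\sqrt{2\kappa-1}$ is NP-hard, even for one object given by second-order cone constraints (Theorem~\ref{thm:np}). It also needs exponentially many best responses, and we find the exact exponent (Theorem~\ref{thm:exp}).
\item For fixed $\kappa>1$, the two sides of the game have their own optimal ratios for subexponentially many best responses. The ratio is $2\kappa^2/(\kappa^2+1)$ for finding a center without a radius. It is $\kappa+\sqrt{\kappa^2-1}$ for finding input points that witness a lower bound on $R^*$ (Theorems~\ref{thm:players} and~\ref{thm:playerslb}).
\end{itemize}

Several ingredients are known. Supporting balls and the duality of $\rho$-convex sets are classical~\cite{Via82,Pol96,BLNP07}. Balashov and Ivanov~\cite{BI06} related strong convexity to the uniqueness of farthest points seen from far away. When the objects are balls, the equivalence of SEB and SIB is known; see~\cite{CA18}. Averaging the inequalities of several balls to enclose their intersection is the relaxation of Beck~\cite{Bec07}. For one explicitly listed intersection of balls, Xia, Yang and Wang~\cite{XYW21} proved NP-hardness of the exact problem and an approximation bound for this relaxation. We know of no earlier matching upper and lower bounds in terms of curvature. The sources of the individual techniques are given where they are used.

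\section{SEB as an SIB Game}

We write $B(x,r)$ for a closed Euclidean ball and $t_+$ for $\max(t,0)$. The {\em direction} of a vector $w$ is $w/\|w\|$, or an arbitrary unit vector if $w=0$. For a unit vector $u$, let $v_i(u)$ maximize $u^\top v$ over $\Omega_i$. A best response, also called a {\em round}, returns $v_1(u_1),\dots,v_n(u_n)$ for directions of our choice in time $O(S)$. Time is measured in the unit-cost RAM with square roots. The notation $\widetilde O$ hides factors polylogarithmic in $(2+\kappa)/\eps$, and $0<\eps\le1/2$.

Let $F_i(x):=\max_{v\in\Omega_i}\|v-x\|$ and $F:=\max_iF_i$. The SEB center $x^*$ minimizes $F$, and $F(x^*)=R^*$. If a probability distribution on input points has mean $x$ and variance $L^2$, then its mean squared distance from $x^*$ is
\begin{equation}\label{eq:var}
L^2+\|x-x^*\|^2\le (R^*)^2 .
\end{equation}

We recall the games of~\cite{ZT25}. Let $\cc X$ be the convex hull of the objects and $\cc V:=\Omega_1\times\dots\times\Omega_n$. Let $\cc Y$ consist of the tuples $y=(y_i,s_i)_{i\le n}$ with $\|y_i\|\le s_i$ and $\sum_is_i=1$. In both games the payoff is
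\[
\sum_{i=1}^n(x-v_i)^\top y_i ,
\]
the min-player chooses $x\in\cc X$, and the max-player chooses $y\in\cc Y$. The tuple $(v_i)\in\cc V$ belongs to the min-player in the SIB game and to the max-player in the SEB game. In the latter, the best reply to $x$ earns $F(x)$.

The existence of an SEB equilibrium, stated in~\cite{ZT25}, needs a hypothesis. If the only object is a unit ball, the reply $x=v_1$ holds the max-player to $0$, while $R^*=1$. This example has $\kappa=1$ for $\rho=1$. We show that $\kappa<1$ suffices, starting from a standard lemma.

\begin{lemma}\label{lem:support}
For every unit vector $u$, the object $\Omega_i$ lies in $B(v_i(u)-\rho u,\rho)$. Equivalently,
\begin{equation}\label{eq:support}
\|z-v_i(u)\|^2\le2\rho\,u^\top(v_i(u)-z)\qquad\text{for all }z\in\Omega_i .
\end{equation}
In particular, $v_i(u)$ is unique and $\|v_i(u)-v_i(u')\|\le\rho\|u-u'\|$.
\end{lemma}

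\begin{proof}
Put $v=v_i(u)$. For $\theta\in(0,1)$ let $m=(1-\theta)v+\theta z$ and $\eta=\theta(1-\theta)\|z-v\|^2/(2\rho)$. If $B(b,r)\supseteq\Omega_i$ and $r\le\rho$, then $\|m-b\|^2\le r^2-2\rho\eta$, so $\|m-b\|\le r-\eta$. Hence $m+\eta u\in\Omega_i$, and the maximality of $v$ gives $\eta\le\theta u^\top(v-z)$. Dividing by $\theta$ and letting $\theta\to0$ proves \eqref{eq:support}. For the last claim, add the inequalities \eqref{eq:support} for $(u,z)=(u,v_i(u'))$ and $(u',v_i(u))$.
\end{proof}

Define the {\em dual objects} $C_i:=\{c:\Omega_i\subseteq B(c,\rho)\}$. They are nonempty, compact and convex. From now on, $r^*$ denotes the SIB radius of $C_1,\dots,C_n$.

\begin{theorem}\label{thm:dual}
For a unit vector $u$, the unique minimizer of $u^\top c$ over $C_i$ is $v_i(u)-\rho u$. Moreover,
\[
\dist(x,C_i)=(F_i(x)-\rho)_+\quad\text{for all }x,\qquad\text{and so}\qquad r^*=(R^*-\rho)_+ .
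\]
If $\kappa<1$, then the SEB game of the $\Omega_i$ and the SIB game of the $C_i$ have Nash equilibria with the same $x^*$ and $y^*$, of values $R^*$ and $R^*-\rho$.
\end{theorem}

\begin{proof}
The point $v_i(u)-\rho u$ lies in $C_i$ by Lemma~\ref{lem:support}. It is the unique minimizer over the larger set $B(v_i(u),\rho)$. Therefore
\[
\min_{c\in C_i}u^\top(c-x)=\max_{v\in\Omega_i}u^\top(v-x)-\rho .
\]
Maximizing over unit vectors $u$ and taking positive parts gives the distance formula.

Let $\kappa<1$, so that $r^*>0$ and $x^*$ minimizes $\max_i\dist(x,C_i)$. Let $c_i^*$ be the point of $C_i$ nearest to $x^*$. Call $i$ {\em active} if $\|c_i^*-x^*\|=r^*$, and then write $c_i^*=x^*+r^*u_i^*$. For active $i$, the gradient of $\dist(\cdot,C_i)$ at $x^*$ is $-u_i^*$. By optimality there are convex weights $s_i^*$, supported on the active indices, with $\sum_is_i^*u_i^*=0$. Since $c_i^*$ minimizes $(u_i^*)^\top c$ over $C_i$, the first claim gives
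\begin{equation}\label{eq:contact}
v_i^*:=v_i(u_i^*)=c_i^*+\rho u_i^*=x^*+R^*u_i^* .
\end{equation}
Put $y_i^*=-s_i^*u_i^*$. For inactive $i$, put $y_i^*=0$ and choose any $v_i^*\in\Omega_i$.

The point $x^*=\sum_is_i^*v_i^*=\sum_is_i^*c_i^*$ is admissible in both games. In the SEB game, $(y^*,v^*)$ earns $R^*$ against every $x$, and no strategy earns more against $x^*$. In the SIB game, $y^*$ earns at least $r^*$ against every strategy, and no strategy earns more against $(x^*,c^*)$.
\end{proof}

Thus a best response in one game is also a best response in the other. When $\kappa>1$ the dual objects overlap, and $r^*=0$ no longer determines $R^*$. This is where the hardness begins.

\section{Algorithms}\label{sec:alg}

\subsection{Equilibria below the threshold}

We call a pair of strategies an {\em $\eps$-equilibrium} if neither player can gain more than $\eps R^*$ by deviating. The first algorithm is a conditional gradient method on the dual objects. Linear convergence of such methods on strongly convex sets goes back to Levitin and Polyak~\cite{LP66}, for smooth objectives.

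Start with $b_i=v_i(e)-\rho e\in C_i$ for any unit vector $e$. In each round, compute the SEB $B(x,r)$ of the points $b_1,\dots,b_n$. Let $u_i$ be the direction of $b_i-x$, query $v_i=v_i(u_i)$, and update
\[
b_i\leftarrow(1-\theta)b_i+\theta(v_i-\rho u_i),\qquad\theta:=\frac{r}{r+2\rho}.
\]

\begin{theorem}\label{thm:nash}
If $\kappa<1$, an $\eps$-equilibrium of the SEB game can be found with
\[
O\Big(\frac1{1-\kappa}\log\frac1{\eps(1-\kappa)}\Big)
\]
best responses and as many SEB computations on $n$ points.
\end{theorem}

\begin{proof}
Each $b_i$ stays in $C_i$, so $r\ge r^*$. Write $b_i=x+t_iu_i$ with $0\le t_i\le r$, and let $x'=(1-\theta)x+\theta x^*$. The updated point $b_i'$ satisfies
\[
b_i'-x'=\big((1-\theta)t_i-\theta\rho\big)u_i+\theta(v_i-x^*).
\]
Since $(1-\theta)r=2\theta\rho$, the coefficient of $u_i$ has absolute value at most $\theta\rho$. The next radius is therefore at most $\theta(\rho+R^*)=(1-\theta)r+\theta r^*$. So each round multiplies $r-r^*$ by at most
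\[
1-\theta\le\frac{2\rho}{r^*+2\rho}=\frac{2\kappa}{1+\kappa}.
\]
Initially $r\le R^*+\rho\le2R^*$. Hence for $\delta\in(0,1/2]$ we have $r-r^*\le\delta R^*$ after $O(\log(1/\delta)/(1-\kappa))$ rounds.

Consider such a round. By \eqref{eq:contact},
\[
(R^*)^2+\|x-x^*\|^2=\sum_is_i^*\|v_i^*-x\|^2\le F(x)^2\le(\rho+r)^2 ,
\]
so $\|x-x^*\|\le\sqrt{3\delta}R^*$. For active $i$ we have $(u_i^*)^\top(b_i-x)\ge r^*-\|x-x^*\|$ and $\|b_i-x\|\le r$. When $3\sqrt\delta<1-\kappa$, these give $1-u_i^\top u_i^*\le3\sqrt\delta/(1-\kappa)$. Choose $\delta$ to be a sufficiently small constant times $\eps^8(1-\kappa)^2$. Then Lemma~\ref{lem:support} gives $\|v_i-v_i^*\|\le\eps^2R^*/8$ for all active $i$.

The active $v_i^*$ have SEB radius $R^*$. Thus the SEB $B(\hat x,L)$ of the responses $v_1,\dots,v_n$ has $L\ge(1-\eps^2/8)R^*$. Write $\hat x=\sum_is_iv_i$ with convex weights supported on the responses at distance $L$, and put $y_i=s_i(\hat x-v_i)/L$. The strategy $(y,v)$ earns $L$ against every center. By \eqref{eq:var},
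\[
F(\hat x)-L\le R^*-L+\sqrt{(R^*)^2-L^2}\le\eps R^* .
\]
So $\hat x$ and $(y,v)$ form an $\eps$-equilibrium.
\end{proof}

\subsection{Enclosing balls for arbitrary curvature}

For $a>0$ define
\[
\rho_a:=\max(\rho,a),\qquad\Phi(a):=\sqrt{2\rho_aa-a^2}\ \ge\ \sqrt{\rho_aa}.
\]
The function $\Phi$ is increasing, $\Phi(a)/a$ is nonincreasing, and $\Phi(R^*)=\sqrt{\max(1,2\kappa-1)}\,R^*$.

For one object the radius $\Phi(R^*)$ is easy to reach. Two opposite supporting balls have centers at least $2(\rho-R^*)$ apart, and the average of their inequalities is a ball of at most that radius. For many objects, the difficulty is to make all $n$ averages have the same center without finding farthest points. We do this by always querying an object in the direction of its accumulated error, as in herding~\cite{Wel09}. The next lemma allows the target center to move during the process.

\begin{lemma}\label{lem:herd}
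Fix an object $\Omega_i$, a number $a>0$, and points $x_1,\dots,x_T$ with mean $\bar x$. Let $w_0=0$. For $t=1,\dots,T$, let $u_t$ be the direction of $w_{t-1}$, let $p_t=v_i(u_t)$, and put
\[
w_t=w_{t-1}+p_t-\rho_au_t-x_t .
\]
Suppose that $\sum_t(\|p_t-x_t\|-a)_+\le E$ and $\sum_{t<T}\|x_{t+1}-x_t\|\le\Lambda$. With $W:=2\rho_a+E$,
\[
F_i(\bar x)\le\Phi(a)+\frac{2W}T+\frac{\rho_aE+2W\Lambda}{T\,\Phi(a)} .
\]
In particular, if all $x_t$ equal $x$ and all $p_t$ lie in $B(x,a)$, then $F_i(x)\le\Phi(a)+4\rho_a/T$.
\end{lemma}

\begin{proof}
Let $e_t=(\|p_t-x_t\|-a)_+$. Since $w_{t-1}=\|w_{t-1}\|u_t$,
\[
\|w_t\|\le\big|\|w_{t-1}\|-\rho_a\big|+a+e_t .
\]
As $a\le\rho_a$, induction gives $\|w_t\|\le2\rho_a+e_1+\dots+e_t\le W$.

The increment $g_t=w_t-w_{t-1}$ has $\|g_t\|\ge(\rho_a-a-e_t)_+$, and so $\|g_t\|^2\ge(\rho_a-a)^2-2\rho_ae_t$. The object is $\rho_a$-convex, so Lemma~\ref{lem:support} places it in $B(x_t+g_t,\rho_a)$. For $z\in\Omega_i$ this yields
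\[
\|z-x_t\|^2\le\Phi(a)^2+2\rho_ae_t+2g_t^\top(z-x_t).
\]
Let $s=\|z-\bar x\|$. Summation by parts gives
\[
\sum_tg_t^\top(z-x_t)=w_T^\top(z-x_T)+\sum_{t<T}w_t^\top(x_{t+1}-x_t)\le W(s+2\Lambda).
\]
Averaging over $t$, we obtain
\[
s^2\le\Phi(a)^2+\frac{2\rho_aE+4W\Lambda}T+\frac{2W}Ts .
\]
Hence $s\le2W/T+\sqrt{\Phi(a)^2+(2\rho_aE+4W\Lambda)/T}$, which implies the claim.
\end{proof}

It remains to move the center so that both $E$ and $\Lambda$ grow only logarithmically. We use the running mean of B\u{a}doiu and Clarkson~\cite{BC03}, whose regret is logarithmic~\cite{HAK07}, and update it only when a response is too far away.

The procedure $\textsc{Test}(a)$ keeps a list of input points, initially a single one. In round $t=1,\dots,T$ it does the following.
\begin{enumerate}
\item Let $x_t$ be the mean of the list. Perform step $t$ of Lemma~\ref{lem:herd} for every object, each with its own vector $w$.
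\item Let $p$ be the response of this round that is farthest from $x_t$, and let $\Delta=\|p-x_t\|$. If $\Delta>a$, append $p$ to the list.
\item If $\Delta>2a$ or the variance of the list exceeds $a^2$, stop and {\em reject}.
\end{enumerate}
After $T$ rounds without rejection, it {\em accepts} and returns $\bar x$.

\begin{theorem}\label{thm:ball}
For $\rho$-convex objects with $\rho$ given, a deterministic algorithm computes an enclosing ball of radius at most
\[
(1+\eps)\sqrt{\max(1,2\kappa-1)}\;R^*
\]
with $\widetilde O((1+\kappa)/\eps)$ best responses and in time $\widetilde O\big((1+\kappa)(S+nd)/\eps\big)$.
\end{theorem}

\begin{proof}
{\em The test.} A rejection implies $R^*>a$. Indeed, $p$ and $x_t$ lie in the optimal ball, and the variance is at most $(R^*)^2$ by \eqref{eq:var}.

Suppose the test accepts with a list of length $k\le T+1$. Let $\Delta_j\in(a,2a]$ be the value of $\Delta$ when the $j$th point was appended. The usual update formula shows that $k$ times the final variance equals $\sum_{j=2}^k(1-1/j)\Delta_j^2$. This is at most $ka^2$, so
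\[
\sum_{j=2}^k(\Delta_j-a)\le\frac1{2a}\sum_{j=2}^k(\Delta_j^2-a^2)\le\frac a2(1+4\ln k).
\]
The center travels at most $\sum_{j=2}^k\Delta_j/j\le2a\ln k$. With $\lambda=1+\ln(T+1)$, Lemma~\ref{lem:herd} thus applies to every object with $E=\Lambda=2a\lambda$ and $W\le4\rho_a\lambda$. Using $\Phi(a)^2\ge\rho_aa$, we get
\[
F(\bar x)\le\Big(1+\frac{8\lambda\sqrt{\rho_a/a}+18\lambda^2}T\Big)\Phi(a).
\]
Choose $T$ so that the fraction is at most $\eps$. Up to logarithmic factors, $T=\sqrt{\rho_a/a}/\eps$ suffices.

{\em The initial scale.} Query all objects in directions $e$ and $-e$, and let $\ell$ be the largest distance from $v_1(e)$ to a response. Then $R^*\ge\ell/2$. Every object has width at most $2\ell$ in direction $e$, so \eqref{eq:support} gives $R^*\le\ell+2\sqrt{\rho\ell}$. Therefore
\begin{equation}\label{eq:scale}
\ell/2\le R^*\le16(1+\kappa)\ell .
\end{equation}
In particular $\sqrt{\rho_a/a}=O(1+\kappa)$ for all $a\ge\ell/2$.

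{\em The search.} Test $\ell,2\ell,4\ell,\dots$ until a value $a_+$ is accepted, and put $a_-=a_+/2\le R^*$. Then bisect, replacing $a_-$ by a rejected value and $a_+$ by an accepted one, until $a_+\le(1+\eps)a_-$. This takes $O(\log((2+\kappa)/\eps))$ tests. The ball of radius $(1+\eps)\Phi(a_+)$ about the center returned for $a_+$ encloses all objects, and this radius is at most $(1+\eps)^2\Phi(R^*)$. Each round costs $O(S+nd)$. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{Centers and witnesses}

The min-player only has to name a center $x$, whose {\em ratio} is $F(x)/R^*$. A lower bound on $R^*$ is given by a {\em witness}, a finite subset of $\bigcup_i\Omega_i$, whose ratio is $R^*$ divided by its SEB radius.

The following algorithm finds both. It maintains a distribution $\mu$ on input points, with mean $x$ and variance $L^2$, as in the Frank--Wolfe method for points~\cite{Yil08}. Initially $\mu$ is uniform on two responses at distance $\ell$. A {\em phase} sets $a=(1+\eps)L$ and runs the process of Lemma~\ref{lem:herd} on all objects, with the fixed center $x$, for $T=\lceil4\sqrt{\rho_a/a}/\eps\rceil$ rounds. If a response $p$ falls outside $B(x,a)$, the algorithm multiplies $\mu$ by $1-\eps/2$, adds mass $\eps/2$ at $p$, and starts a new phase. Otherwise it returns $x$ and the support of $\mu$.

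\begin{theorem}\label{thm:players}
Let $k=\max(1,\kappa)$. For $\rho$-convex objects with $\rho$ given, one can compute with $\mathrm{poly}(k/\eps)$ best responses, in time $\mathrm{poly}(k/\eps)(S+nd)$, a center and a witness of ratios at most
\[
(1+\eps)\frac{2k^2}{k^2+1}\qquad\text{and}\qquad(1+\eps)\big(k+\sqrt{k^2-1}\big).
\]
\end{theorem}

\begin{proof}
An update changes the variance to
\[
(1-\eps/2)\big(L^2+(\eps/2)\|p-x\|^2\big)\ge(1+\eps^2/2)L^2 .
\]
By \eqref{eq:var} and \eqref{eq:scale} there are $O(\eps^{-2}\log(2+\kappa))$ phases, each of $O(k/\eps)$ rounds. At termination, Lemma~\ref{lem:herd} gives
\[
f:=\frac{F(x)}{(1+\eps)^2}\le\Phi(L).
\]
Scale so that $R^*=1$. Then $L\le1$ and $\rho_L\le k$, so $f^2\le2kL-L^2$.

For the center we may assume $f>1$. Since $f\le F(x)\le1+\|x-x^*\|$, inequality \eqref{eq:var} gives $L\le L_0:=\sqrt{2f-f^2}\le1$. Hence $f^2\le2kL_0-L_0^2$, which simplifies to $f\le kL_0$. Squaring gives $f\le2k^2/(k^2+1)$.

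The witness has SEB radius at least $L$. Since $f\ge q:=(1+\eps)^{-2}$, we have $L\ge k-\sqrt{k^2-q^2}$. Thus
\[
\frac1L\le\frac{k+\sqrt{k^2-q^2}}{q^2}\le\big(1+O(\sqrt\eps)\big)\big(k+\sqrt{k^2-1}\big).
\]
It remains to run the algorithm with a small multiple of $\eps^2$ in place of $\eps$.
\end{proof}

Table~\ref{table} collects the three ratios. The next section shows that none of them can be lowered.

\begin{table}[t]
\caption{Optimal ratios for the SEB problem on strongly convex objects}\label{table}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|}
\hline
Output & $\kappa\le1$ & $\kappa>1$ & Any smaller constant, for fixed $\kappa>1$\\
\hline\hline
Enclosing ball & $1$ & $\sqrt{2\kappa-1}$ & $2^{\Omega(d)}$ queries; NP-hard$^\dag$\\
Center & $1$ & $2\kappa^2/(\kappa^2+1)$ & $2^{\Omega(d)}$ queries\\
Witness & $1$ & $\kappa+\sqrt{\kappa^2-1}$ & $2^{\Omega(d)}$ queries or output points\\
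\hline
\end{tabular}
\end{center}
{\small Note: $\kappa=\rho/R^*$. Each ratio is attained within a factor $1+\eps$ by a number of best responses that depends only on $\kappa$ and $\eps$.

$^\dag$ For objects described by second-order cone constraints with auxiliary variables.}
\end{table}

\section{Lower Bounds}

In this section $K>1$ is fixed, and the algorithm is given $\rho$ together with the promise $\kappa\le K$. All hard instances consist of one object, built as follows. For $\rho>1$ and a nonempty compact set $P\subseteq B(0,1)$, let
\[
h_P(z):=\max_{p\in P}p^\top z,\qquad
\Omega(P):=\{z:\|z\|^2+2(\rho-1)h_P(z)\le2\rho-1\}.
\]
For $\gamma\in[0,1]$, let $\sigma=\sigma(\rho,\gamma)$ be the positive root of
\begin{equation}\label{eq:sigma}
\sigma^2+2(\rho-1)\gamma\sigma=2\rho-1 .
\end{equation}
As $\gamma$ goes from $0$ to $1$, it decreases continuously and strictly from $\sqrt{2\rho-1}$ to $1$.

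\begin{lemma}\label{lem:hard}
The object $\Omega(P)$ is $\rho$-convex and contains $B(0,1)$. If a unit vector $u$ lies in $P$, then the response in direction $u$ is $u$. If a unit vector $e$ has $h_P(e)\le\gamma$, then $\sigma e\in\Omega(P)$.
\end{lemma}

\begin{proof}
The object is the intersection over $p\in P$ of the balls
\[
\|z+(\rho-1)p\|^2\le2\rho-1+(\rho-1)^2\|p\|^2 ,
\]
whose radii are at most $\rho$. It contains the unit ball because $h_P(z)\le\|z\|$. For $p=u$ the displayed ball is $B(u-\rho u,\rho)$, on which $u^\top z$ is maximal only at $u$. The last claim follows from \eqref{eq:sigma}.
\end{proof}

\subsection{Explicit objects}

A {\em projection game} consists of a biregular bipartite graph on $I\cup J$, a label set for each side, and a map $\pi_{ij}$ from left labels to right labels for each edge. A labeling satisfies the edge $(i,j)$ if $\pi_{ij}$ sends the label of $i$ to the label of $j$. For every fixed $\delta>0$, it is NP-hard to distinguish games in which all edges can be satisfied from games in which at most a $\delta$ fraction can~\cite{ALMSS,Raz98}. The passage from such games to quadratic maximization over a polytope follows~\cite{BR95,Bri02}. Lemma~\ref{lem:hard} then converts the resulting large gap into the sharp one.

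\begin{theorem}\label{thm:np}
Let $K>1$ and $1\le\alpha<\sqrt{2K-1}$. It is NP-hard to approximate $R^*$ within a factor $\alpha$ on instances with $\kappa\le K$. This holds for one object described, with auxiliary variables, by rational linear constraints and two second-order cone constraints.
\end{theorem}

\begin{proof}
Choose a rational $\rho\in(1,K]$ and $\gamma>0$ with $\sigma(\rho,\gamma)>\alpha$, and put $\delta=\gamma^2/4$. Given a projection game, assign probability vectors on labels, $p_i$ to each $i\in I$ and $q_j$ to each $j\in J$. Require that $\pi_{ij}$ maps the distribution $p_i$ to $q_j$ on every edge. These constraints are linear. Let $Q_0$ be the possibly empty polytope of all feasible concatenations $q=(q_j)_{j\in J}$.

A labeling that satisfies all edges gives a point of $Q_0$ with $\|q\|^2=|J|$. Conversely, drawing labels independently from feasible distributions satisfies the edge $(i,j)$ with probability $\|q_j\|^2$. By regularity, a negative instance has $\|q\|^2\le\delta|J|$ on all of $Q_0$.

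Let $Q=\tau Q_0$ for a rational $\tau>0$ with $1/4\le\tau^2\delta|J|\le1$, and set
\[
P=\{p\in B(0,1):|p^\top q|\le1\text{ for all }q\in Q\}.
\]
The object $\Omega(P)$ has $R^*\ge1$, so $\kappa\le K$. For a negative instance $P=B(0,1)$, so $\Omega(P)=B(0,1)$ and $R^*=1$. For a positive instance some $q\in Q$ has norm at least $1/\gamma$. Its direction $e$ satisfies $h_P(\pm e)\le\gamma$, and Lemma~\ref{lem:hard} gives $R^*\ge\sigma>\alpha$.

Finally, $P$ is the polar of $\conv(B(0,1)\cup Q\cup-Q)$, so
\[
h_P(z)=\min\{\|z-q+q'\|+t+t':\ t,t'\ge0,\ q\in tQ,\ q'\in t'Q\}.
\]
Here $q\in tQ$ stands for the linear system defining $Q$ with all total masses equal to $t$, which forces $q=0$ when $t=0$. Thus $\Omega(P)$ is described by these linear constraints together with $\|z-q+q'\|\le\xi$ and $\|z\|^2+2(\rho-1)(\xi+t+t')\le2\rho-1$.
\end{proof}

\subsection{The number of best responses}

Let $N_d(K,\alpha)$ be the least $N$ for which some randomized algorithm, on every instance in $\bR^d$ with $\kappa\le K$, makes at most $N$ best responses and returns an enclosing ball of radius at most $\alpha R^*$ with probability at least $2/3$. By Theorem~\ref{thm:ball}, this number is bounded independently of $d$ when $\alpha>\sqrt{2K-1}$.

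For smaller $\alpha$ we hide a spike in a random direction, as in~\cite{BGKKLS}. Let $d\ge2$, let $e$ be a uniformly random unit vector, and put
\[
P_e:=\{p\in B(0,1):|p^\top e|\le\gamma\}.
\]
A fixed unit vector lies outside $P_e$ with probability at most $\beta:=(1-\gamma^2)^{(d-1)/2}$, because each of the two caps has area at most that of a hemisphere of radius $\sqrt{1-\gamma^2}$. The {\em reference run} of an algorithm is the run in which each query $u$ is answered by $u$. It is independent of $e$. By Lemma~\ref{lem:hard}, its first $N$ queries and answers agree with those of the run on $\Omega(P_e)$, except with probability $N\beta$.

\begin{theorem}\label{thm:exp}
Fix $K>1$ and $1<\alpha<\sqrt{2K-1}$. Then, as $d\to\infty$,
\[
N_d(K,\alpha)=(1-\gamma_\alpha^2)^{-d/2+o(d)},\qquad\text{where}\quad
\gamma_\alpha:=\frac{2K-1-\alpha^2}{2\alpha(K-1)}\in(0,1).
\]
The upper bound is attained by a deterministic algorithm.
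\end{theorem}

\begin{proof}
{\em Lower bound.} Take $\rho=K$ and $0<\gamma<\gamma_\alpha$, so that $\sigma>\alpha$ by \eqref{eq:sigma}. Both $B(0,1)$ and $\Omega(P_e)$ satisfy the promise. The reference run is the run on $B(0,1)$, so it returns a radius at most $\alpha$ with probability at least $2/3$. No such ball encloses $\Omega(P_e)$, which contains $\pm\sigma e$. Hence $2/3\le1/3+N\beta$. Letting $\gamma\to\gamma_\alpha$ gives
\[
N_d(K,\alpha)\ge\tfrac13(1-\gamma_\alpha^2)^{-(d-1)/2}.
\]

{\em Upper bound.} Fix $\alpha'\in(1,\alpha)$ and now put $\gamma=\gamma_{\alpha'}$. There is a set $\cc N$ of $(1-\gamma^2)^{-d/2+o(d)}$ unit vectors such that every unit vector has inner product at least $\gamma$ with one of them~\cite{Rog63,BW03}.

Use the algorithm of Theorem~\ref{thm:players} with a longer phase. For each $w\in\cc N$, run the process of Lemma~\ref{lem:herd} for $T$ rounds with the fixed center $x_w=x-(\rho_a-a)w$ and with $\rho_a$ in place of $a$. As before, a response outside $B(x,a)$ updates $\mu$ and starts a new phase. So there are still $O(\eps^{-2}\log(2+K))$ phases.

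In the last phase, all responses lie in $B(x,a)\subseteq B(x_w,\rho_a)$. Since $\Phi(\rho_a)=\rho_a$, the lemma gives $F(x_w)\le\rho_a(1+4/T)$ for every $w\in\cc N$. Let $z$ be an input point, let $s=\|z-x\|$, and choose $w$ with $w^\top(z-x)\ge\gamma s$. Expanding $\|z-x_w\|^2$ gives
\[
\psi(s,\rho_a,a)\le24\rho_a^2/T,\qquad\text{where}\quad
\psi(s,r,a):=s^2+2\gamma s(r-a)-2ra+a^2 .
\]
If $s_0$ is the positive root of $\psi(\cdot,\rho_a,a)$, it follows that $s\le(s_0^2+24\rho_a^2/T)^{1/2}$. The algorithm returns the ball of this radius about $x$.

Put $A=(1+\eps)R^*$, so that $a\le A$ and $\rho_a\le KA$. We claim that $s_0\le\alpha'A$. If $\rho_a\le A$, then $s_0\le\Phi(a)\le\rho_a\le A$. Otherwise,
\[
\psi(\alpha'A,\rho_a,a)\ge\psi(\alpha'A,\rho_a,A)\ge\psi(\alpha'A,KA,A)=0 .
\]
The first inequality holds because $\psi$ decreases in its last argument while that argument is at most $r$. The second holds because $\gamma\alpha'<1$. This proves the claim.

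For a small constant $\eps$ and a large constant $T$, the returned radius is therefore at most $\alpha R^*$, and the number of rounds is $O(|\cc N|)$. Letting $\alpha'\to\alpha$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:playerslb}
Fix $K>1$, and consider randomized algorithms that succeed with probability at least $2/3$ on every instance with $\kappa\le K$. Finding a center of any fixed ratio below $2K^2/(K^2+1)$ takes $2^{\Omega(d)}$ best responses. Finding a witness of any fixed ratio below $K+\sqrt{K^2-1}$ takes $2^{\Omega(d)}$ best responses or output points.
\end{theorem}

\begin{proof}
Take $k\in(1,K)$ close to $K$, and then a small constant $\gamma>0$. Suppose the numbers of queries and of output points are both at most $N$. With probability at least $1-2N\beta$, every query and every output point $z$ of the reference run satisfies $|z^\top e|\le\gamma\|z\|$. We show that the algorithm fails on this event, which forces $N\ge1/(3\beta)=2^{\Omega(d)}$.

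{\em Witnesses.} Let $\sigma_0=k+\sqrt{k^2-1}$ and $\rho=k\sigma_0$, so that $2\rho-1=\sigma_0^2$. The object $\Omega(P_e)$ has $R^*\ge\sigma$, and $\sigma\to\sigma_0$ as $\gamma\to0$. So it satisfies the promise for small $\gamma$. On the event above, the actual run is the reference run, and by Lemma~\ref{lem:hard} every output point that lies in the object has norm at most $1$. A valid witness thus has ratio at least $\sigma$.

{\em Centers.} Let
\[
\rho=\frac{k^2+1}2,\qquad m=\frac{k^2-1}{2k},\qquad R_\gamma=\sqrt{1+m^2+2m\gamma},
\]
and use the object $\Omega(P_e)\cap B(me,R_\gamma)$. Note that $R_0=\rho/k=k-m$, and that $\sigma\le k$ with $\sigma\to k$ as $\gamma\to0$. For small $\gamma$ we have $R_\gamma\le\rho$, so the object is $\rho$-convex. It contains $\sigma e$ and all unit vectors of $P_e$. In particular, the responses in those directions are unchanged.

For a unit vector $u\perp e$, the points $u,-u,\sigma e$ have SEB radius $(\sigma^2+1)/(2\sigma)$. Hence
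\[
\frac{\sigma^2+1}{2\sigma}\le R^*\le R_\gamma .
\]
Both bounds tend to $\rho/k$, so the promise holds for small $\gamma$. On the event above, the returned center satisfies
\[
F(x)^2\ge\|x-\sigma e\|^2\ge\|x\|^2-2\gamma\sigma\|x\|+\sigma^2\ge\sigma^2(1-\gamma^2).
\]
Its ratio is at least $\sigma\sqrt{1-\gamma^2}/R_\gamma$, which tends to $k^2/\rho=2k^2/(k^2+1)$.
\end{proof}

The ratios in Table~\ref{table} are therefore optimal. We have not determined the best dependence on $\eps$. In particular, it remains open whether $\widetilde O(1/\eps)$ best responses are optimal at the critical value $\kappa=1$.

\end{document}
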